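# A short proof of piecewise smoothness for the Moreau-Yosida gradient under an affine independence condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mifflin, Qi and Sun showed that the Moreau-Yosida regularization of a finite piecewise $C^2$ convex function has a piecewise smooth gradient near $u$, provided that their affine independence preserving constraint qualification holds at the proximal point of $u$. We give a shorter proof of this theorem, including its list of pieces. The proof computes no Hessian and solves for no multiplier. Instead of verifying that certain systems of equations are nonsingular, it uses the Lipschitz continuity of the proximal mapping to discard any that are singular. The same argument gives piecewise smoothness under a strictly weaker constraint qualification.

**Key words.** Moreau-Yosida regularization – proximal mapping – piecewise smooth functions

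## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, let $M$ be a symmetric positive definite matrix, and consider the problem

$$F(v)=\min_{x\in\mathbb R^n}\Big\{f(x)+\tfrac12(x-v)^TM(x-v)\Big\}. \tag{1}$$

Its value $F$ is the Moreau-Yosida regularization of $f$, and its unique solution $p(v)$ is the proximal point of $v$. We need two classical facts [9,3]: the mapping $p$ is Lipschitz continuous, and

$$G(v):=\nabla F(v)=M(v-p(v))\in\partial f(p(v)). \tag{2}$$

Throughout, $f$ is also assumed to be piecewise $C^2$. This means that there are finitely many $C^2$ functions $f_j:\mathbb R^n\to\mathbb R$, $j\in J$, not necessarily convex, with

$$f(x)\in\{f_j(x):j\in J\}\quad\text{for all }x. \tag{3}$$

The question is whether $G$ is *piecewise smooth* near a given point $u$, that is, whether there are finitely many $C^1$ mappings on a neighbourhood of $u$ such that $G$ agrees at each point with one of them.

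Sun and Han [13], answering a conjecture of Qi, proved this for a maximum of convex $C^2$ functions under a constant rank condition, with $M$ a multiple of the identity. Pang and Ralph [10] proved a corresponding result for projections. Mifflin, Qi and Sun [7, Theorem 1] treated all convex functions of the form (3) under the weaker constraint qualification recalled in Section 2. Meng and Zhao [5] extended that theorem to constrained problems.

The proof in [7], which is the simplest we have found in the literature, has five ingredients:

1. a formula for the limiting gradients of $f$, quoted from [10];
2. the stability of a family of multiplier supports;
3. the positive semidefiniteness of certain Hessians;
4. the nonsingularity of a bordered matrix built from these Hessians;
5. the convergence of the multipliers into the uniqueness neighbourhood of the Implicit Function Theorem.

We replace the first by one inequality and keep a short form of the second (Lemma 1). The other three are not needed. We cover the graph of $p$ by finitely many smooth $n$-dimensional manifolds, without asking whether they are graphs over $v$. One mean value estimate shows that a manifold with a vertical tangent meets a Lipschitz graph, locally, only over a set with empty interior. Such a manifold can therefore be dropped (Lemma 2).

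Apart from the two facts above, we use only calculus, the Implicit Function Theorem, and the separation and Carathéodory theorems [11]. The proof is completed in Section 3. Section 4 shows that the constraint qualification can be weakened if the particular list of pieces is not required.

## 2. The constraint qualification

Fix $u\in\mathbb R^n$ and write $\bar x=p(u)$. As in [7], put

$$J(x)=\{j:f_j(x)=f(x)\},\qquad D_j=\{x:f_j(x)=f(x)\},\qquad I(x)=\{j:x\in\operatorname{cl}\operatorname{int}D_j\}.$$

A finite convex function is continuous, so each $D_j$ is closed and $I(x)\subseteq J(x)$. We call a nonempty set $K\subseteq J$ *independent at $x$* if the vectors $\nabla f_j(x)$, $j\in K$, are affinely independent.

**Definition 1.** [7] *The affine independence preserving constraint qualification (AIPCQ) holds at $\bar x$ if a set $K\subseteq J(\bar x)$ is independent at $\bar x$ whenever there are points $x^k\to\bar x$ such that, for all $k$, $K\subseteq J(x^k)$ and $K$ is independent at $x^k$.*

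The pieces of $G$ in [7] are indexed by the family $\mathcal B'(u)$ of all sets $K\subseteq I(\bar x)$ that are independent at $\bar x$ and satisfy

$$G(u)\in\operatorname{conv}\{\nabla f_j(\bar x):j\in K\}.$$

We use the following standard observation twice.

**(D)** *Let $\psi,\psi_1,\dots,\psi_s$ be continuous on an open set $U$. If $\psi(z)\in\{\psi_1(z),\dots,\psi_s(z)\}$ outside finitely many relatively closed subsets of $U$ with empty interior, then this inclusion holds on all of $U$.*

Indeed, the inclusion holds on a relatively closed set. This set is dense because it contains a finite intersection of dense open sets.

The last step in the next proof is the subsequence argument of [10] and [7, Lemma 3].

**Lemma 1.** *Suppose that AIPCQ holds at $\bar x$. Then for every $v$ near $u$ there is a set $K\in\mathcal B'(u)$ such that*

$$K\subseteq J(p(v))\quad\text{and}\quad G(v)\in\operatorname{conv}\{\nabla f_j(p(v)):j\in K\}. \tag{4}$$

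*Proof.* Take an open ball $U$ about $\bar x$ that misses $\operatorname{int}D_j$ for all $j\notin I(\bar x)$. By (D), $f(y)\in\{f_j(y):j\in I(\bar x)\}$ on $U$.

Suppose that $x=p(v)\in U$, and let $S=I(\bar x)\cap J(x)$. By continuity, $f(y)\in\{f_j(y):j\in S\}$ for $y$ near $x$. So (2) gives, for any $d$ and small $t>0$,

$$t\,G(v)^Td\le f(x+td)-f(x)\le\max_{j\in S}\,\big(f_j(x+td)-f_j(x)\big).$$

Hence $G(v)^Td\le\max_{j\in S}\nabla f_j(x)^Td$ for all $d$, and by separation $G(v)$ lies in the convex hull of these gradients. By Carathéodory's theorem it lies in the convex hull of an affinely independent subfamily. Thus (4) holds for some $K(v)\subseteq I(\bar x)$ that is independent at $p(v)$.

Suppose that $K(v^k)=K$ along a sequence $v^k\to u$. Then $K$ is independent at $\bar x$ by AIPCQ, and (4) passes to the limit because the unit simplex is compact. So $K\in\mathcal B'(u)$. As $J$ has finitely many subsets, $K(v)\in\mathcal B'(u)$ for all $v$ near $u$. □

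## 3. The piecewise smoothness of $G$

Let $E(v,x)$ be a $C^1$ mapping from a neighbourhood of $(u,\bar x)$ into $\mathbb R^n$, with $E(u,\bar x)=0$. Call $E$ *regular* if the partial Jacobian $\partial_xE(u,\bar x)$ is nonsingular. In that case the Implicit Function Theorem says that the zeros of $E$ near $(u,\bar x)$ form the graph of a $C^1$ function of $v$, the *implicit function* of $E$.

The next lemma uses no property of $p$ other than Lipschitz continuity. It is a variant of the familiar fact that a smooth mapping with a Lipschitz inverse has a nonsingular Jacobian (see [2], and [1,12] for piecewise smooth mappings).

**Lemma 2.** *Let $E^K$, $K\in\mathcal K$, be finitely many such mappings, each with a full Jacobian $(\partial_vE^K,\partial_xE^K)$ of rank $n$ at $(u,\bar x)$. Suppose that every $v$ near $u$ satisfies $E^K(v,p(v))=0$ for some $K\in\mathcal K$. Then, for all $v$ near $u$,*

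$$p(v)\in\{x^K(v):K\in\mathcal K,\ E^K\text{ regular}\}, \tag{5}$$

*where $x^K$ is the implicit function of $E^K$.*

*Proof.* Let $L$ be a Lipschitz constant of $p$, and let $N$ be a sufficiently small open ball about $u$.

Suppose that $E^K$ is not regular. Choose $w\ne0$ with $w^T\partial_xE^K(u,\bar x)=0$, and put $\varphi=w^TE^K$. Then $\nabla\varphi(u,\bar x)=(a,0)$, where $a\neq0$ by the rank assumption. If $v$ and $v+ta$ lie in $N$ and $t>0$, the mean value theorem gives a point $\xi$ near $(u,\bar x)$ with

$$\varphi(v+ta,p(v+ta))-\varphi(v,p(v))\ \ge\ t\,\big(\nabla_v\varphi(\xi)^Ta-L\|a\|\,\|\nabla_x\varphi(\xi)\|\big).$$

The bracket tends to $\|a\|^2$ as $\xi\to(u,\bar x)$, so it is positive when $N$ is small. Thus the relatively closed set $\{v\in N:E^K(v,p(v))=0\}$ never contains both $v$ and $v+ta$, and so has empty interior.

If $v\in N$ lies outside these finitely many sets, then $E^K(v,p(v))=0$ for some regular $E^K$, and hence $p(v)=x^K(v)$. By (D), (5) holds on all of $N$. □

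It remains to write down the equations. Let $K$ be independent at $\bar x$. Choose $i\in K$, and put

$$m=|K|-1,\qquad h=(f_j-f_i)_{j\in K\setminus\{i\}}.$$

The $m$ columns of the gradient matrix $\nabla h(x)$ are linearly independent at $\bar x$. Append $n-m$ constant vectors that complete them to a basis there, and apply the Gram-Schmidt process for $x$ near $\bar x$. The last $n-m$ resulting vectors form a $C^1$ matrix $Q(x)$ whose columns span the null space of $\nabla h(x)^T$. Define

$$E^K(v,x)=\begin{pmatrix}h(x)\\ Q(x)^T\big(M(v-x)-\nabla f_i(x)\big)\end{pmatrix}\in\mathbb R^n, \tag{6}$$

where one block is absent if $m=0$ or $m=n$. With aff denoting the affine hull, $E^K(v,x)=0$ says exactly that

$$f_j(x)=f_i(x)\ \text{ for }j\in K\quad\text{and}\quad M(v-x)\in\operatorname{aff}\{\nabla f_j(x):j\in K\}. \tag{7}$$

The full Jacobian has the form

$$(\partial_vE^K,\ \partial_xE^K)=\begin{pmatrix}0&\nabla h(x)^T\\ Q(x)^TM&*\end{pmatrix}. \tag{8}$$

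Since $\nabla h(x)^T$ and $Q(x)^TM$ have full row rank, this matrix has rank $n$ whatever the block $*$ may be. All second derivatives of the $f_j$ are in that block.

Geometrically, (7) describes a shifted normal bundle of the manifold $h=0$. Such sets, and this rank count, appear in the work of Lewis and Liang [4] on partial smoothness.

When $E^K$ vanishes at $(u,\bar x)$ and is regular, we define the $C^1$ mapping

$$G^K(v)=M(v-x^K(v)).$$

**Theorem 1.** *Let $f$ be a finite convex function of the form (3), with $C^2$ pieces, and let AIPCQ hold at $p(u)$. Then, for all $v$ in an open neighbourhood of $u$,*

$$G(v)\in\{G^K(v):K\in\mathcal B'(u),\ E^K\text{ regular}\}. \tag{9}$$

*In particular, $G$ is piecewise smooth near $u$.*

*Proof.* For $K\in\mathcal B'(u)$, the mapping $E^K$ vanishes at $(u,\bar x)$ by (7), and its Jacobian has rank $n$ by (8). By Lemma 1 and (7), every $v$ near $u$ satisfies $E^K(v,p(v))=0$ for some $K\in\mathcal B'(u)$. Now apply Lemma 2 and (2). □

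*Remark 1.* Theorem 1 contains [7, Theorem 1], with the same pieces. There $x^K(v)$ is defined by writing (7) with explicit affine weights and taking the $x$-component of the smooth solution with $x^K(u)=\bar x$. That function satisfies $E^K(v,x^K(v))=0$, so for each $K$ in (9) it coincides with ours near $u$.

*Remark 2.* The proof did not need to know which $E^K$ are regular. Hessians enter only if one also wants the Jacobians of the pieces, as in [6] and [7, Section 4]. We record that computation for completeness; nothing else here depends on it.

Let $K\in\mathcal B'(u)$, write $G(u)=\sum_{j\in K}\alpha_j\nabla f_j(\bar x)$ as a convex combination, and put $C=\sum_{j\in K}\alpha_j\nabla^2f_j(\bar x)$ and $Q=Q(\bar x)$. As observed in [7], $C$ is positive semidefinite, since each $\nabla^2f_j$ is so on $\operatorname{int}D_j$ and hence on its closure. Replacing $\nabla f_i(x)$ by $\sum_j\alpha_j\nabla f_j(x)$ does not change (6), so $*=-Q^T(M+C)$ at $(u,\bar x)$. A null vector of $\partial_xE^K(u,\bar x)$ thus has the form $Qz$ with $Q^T(M+C)Qz=0$, and is zero. So $G^K$ is in fact defined for every $K\in\mathcal B'(u)$, and implicit differentiation gives the formula of [7],

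$$\nabla G^K(u)=M-MQ\big(Q^T(M+C)Q\big)^{-1}Q^TM.$$

## 4. A weaker constraint qualification

In [7], the nonnegativity of the multipliers and the restriction to $I(\bar x)$ are what make the bordered matrix nonsingular. In our proof they serve only to reproduce the list $\mathcal B'(u)$. For piecewise smoothness alone, Lemma 1 can be omitted and less can be assumed. The following relaxation is similar in spirit to that of the constant rank condition in [8].

**Definition 2.** *The relaxed AIPCQ holds at $\bar x$ if, for every $x$ near $\bar x$, at least one set that is maximal among the subsets of $J(x)$ independent at $x$ is also independent at $\bar x$.*

AIPCQ implies this condition, because $J$ has finitely many subsets and $J(x)\subseteq J(\bar x)$ for $x$ near $\bar x$.

**Theorem 2.** *Let $f$ be a finite convex function of the form (3), with $C^2$ pieces, and let the relaxed AIPCQ hold at $p(u)$. Then $G$ is piecewise smooth near $u$.*

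*Proof.* Let $v$ be near $u$, put $x=p(v)$, take $K\subseteq J(x)$ from Definition 2, and form (6). By maximality, every $\nabla f_j(x)$ with $j\in J(x)$ lies in the affine hull of the gradients indexed by $K$. So, for each column $d$ of $Q(x)$, all the numbers $\nabla f_j(x)^Td$, $j\in J(x)$, are equal. Only these pieces are active near $x$, whence

$$f(x+td)=f(x)+t\,\nabla f_i(x)^Td+o(t)$$

for $t$ of either sign. By (2), $G(v)^Td=\nabla f_i(x)^Td$. Thus $E^K(v,p(v))=0$.

For $v$ close enough to $u$, continuity excludes the finitely many $K$ with $E^K(u,\bar x)\ne0$. By (8), Lemma 2 applies to the remaining sets, and (2) gives the result. □

The relaxed condition is strictly weaker than AIPCQ. On $\mathbb R^3$, let $q(x)=\|x\|^2+\|x\|^4$, and let $f$ be the maximum of

$$f_1=q+x_1,\qquad f_2=q-x_1,\qquad f_3=q+x_2x_3^2,\qquad f_4=q-x_2.$$

The eigenvalues of $\nabla^2q(x)$ are at least $2+4\|x\|^2$, and the Hessian of $x_2x_3^2$ has norm at most $3\|x\|$. So all four pieces are convex. Also $p(0)=0$, since $0$ minimizes $f$.

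On the $x_3$-axis all four pieces are active. Their gradients, less $\nabla q$, are $e_1$, $-e_1$, $x_3^2e_2$ and $-e_2$, where $e_1,e_2$ are coordinate vectors. The set $\{1,2,3\}$ is independent there when $x_3\neq0$ but not at $0$, so AIPCQ fails at $0$. The set $\{1,2,4\}$, however, is maximal independent along the whole axis, including $0$.

Off the axis, either $|J(x)|\le2$, or $x_1=x_3=0<x_2$ and $J(x)=\{1,2,3\}$ has collinear gradients. In both cases an independent subset of $J(x)$ has at most two elements. It is then independent at $0$, where the four gradients are distinct. Hence the relaxed AIPCQ holds at $0$.

## 5. Conclusions

The theorem of Mifflin, Qi and Sun follows from two observations. Under their constraint qualification, the first-order optimality condition places the graph of $p$ locally in finitely many $n$-dimensional $C^1$ manifolds. A Lipschitz mapping on $\mathbb R^n$ whose graph is so covered is piecewise smooth. Neither step involves the signs of the Hessians of the pieces, which is why piecewise smoothness persists under the relaxed constraint qualification.
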